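# Overlap and principal components of partially observed functional data

Claude

*Autonomous unpublished manuscript*

**Summary.** Principal component analysis of curves with parts missing completely at random is usually justified by assuming that any two points are observed together often enough. We determine what this assumption, and its analogues for more points, can deliver. Let $\delta_k$ be the infimum, over sets of $k$ points, of the probability that all of them are observed, and let $\kappa=\sup\{k:\delta_k>0\}$. For Gaussian curves and $\kappa\ge2$, the minimax risk for the $j$th eigenfunction is shown to be
$$\min\Big\{1,\frac{\lambda_{k-1}\lambda_k}{n(\lambda_j-\lambda_{j+1})^2}\Big\},\qquad k=\min(\kappa,j+1),$$
provided that the spectral gap below $\lambda_j$ does not exceed the gap above it. The formula holds up to factors that depend only on $k$, $\delta_k$ and bounds on $\lambda_j/\lambda_{j+1}$ and $\sum_{l\ge k}\lambda_l/\lambda_k$. In this sense exactly $\kappa-1$ eigenfunctions retain their complete-data accuracy. The risk is attained by averaging partial covariances, which requires no complete curves. For principal scores we obtain an identity that needs only second moments: the expected proportion of the variance of the $j$th score that can be linearly predicted from the observed fragment has infimum $\delta_j$ over all processes.

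*Keywords:* Functional data analysis; Incomplete observation; Minimax lower bound; Partial covariance; Principal component analysis; Volume sampling

## 1. Introduction

In many samples of curves, each curve is recorded on only a part of the domain. Kraus (2015) developed principal component analysis for such data. He estimates the covariance kernel at $(s,t)$ from the curves available at both points, and assumes that these form a non-negligible fraction of the sample. Under this assumption each eigenfunction with a simple eigenvalue is estimated with mean squared error $O(n^{-1})$, as it is from complete curves. Under an additional Picard condition, the best linear predictions of the principal scores are estimated consistently.

These results leave open how the error depends on the component. The question matters because functional spectra decrease quickly. With complete curves, a large first component does not disturb the estimation of a small third one, since the sampling error in each direction scales with the variability in that direction. A fragment, however, may not allow the small component to be separated from the large ones.

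We show that the answer is governed by the number $\kappa$ of arbitrary points that can be observed together, which we call the order of overlap. Joint observation of $k$ points makes it possible to remove the influence of the $k-2$ largest components from the estimation error. Our lower bound shows that, in the worst case, no method can remove more than $\kappa-2$. The two bounds are for Gaussian curves, they hold for every observation design with $\kappa\ge2$, and they match under mild conditions on the spectrum. For the prediction of scores we find the exact worst case. In particular, the pairwise assumption by itself protects one eigenfunction and two scores, and no more.

Later work on partially observed curves includes limit distributions (Kraus, 2019), optimal reconstruction (Kneip and Liebl, 2020; Kraus and Stefanucci, 2020) and covariance recovery when even pairwise overlap fails (Descary and Panaretos, 2019). The dependence of the eigenfunction error on the spectrum has been studied for complete curves by Hall and Horowitz (2007), Wahl (2022) and Jirak and Wahl (2023). Yan and Yao (2026) obtain minimax rates with diverging index for noisy measurements at independent times. In our setting there is no measurement noise, and the difficulty comes from the dependence between the missing points.

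In multivariate analysis, Lounici (2013) gives minimax bounds for a leading sparse component with independently missing entries, and Zhu et al. (2022) study low-rank models with heterogeneous missingness. For the related problem of heteroskedastic noise, Zhou and Chen (2023) obtain bounds that are free of the condition number when the eigenvectors are incoherent. We assume neither low rank nor incoherence. The closest antecedent of our threshold is algebraic: Pimentel-Alarcón et al. (2015) characterise when a generic $j$-dimensional subspace is identified by its restrictions to sets of $j+1$ coordinates. Here the covariance is always identified, and overlap determines the size of the statistical error. We are not aware of earlier risk bounds in terms of the order of overlap.

Section 2 defines the overlap coefficients. Section 3 treats eigenfunctions and Section 4 treats scores. Section 5 works out a simple family of designs. All proofs are in Appendix A.

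## 2. Partially observed functional data and their overlap

Let $X_1,\dots,X_n$ be independent copies of a measurable process $X$ on $[0,1]$ with unknown mean $\mu\in L^2([0,1])$ and continuous covariance kernel $\rho$. The covariance operator $\mathscr R$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $\varphi_l$. We put $\Lambda_k=\sum_{l\ge k}\lambda_l$ and $\lambda_0=\infty$.

The data are the sets $O_i$ and the values $X_i(t)$, $t\in O_i$. The $O_i$ are independent copies of a random finite union $O$ of closed intervals, and they are independent of the curves. We call the law of $O$ the design. Its *overlap coefficients* and *order of overlap* are
$$\delta_k=\inf_{t_1,\dots,t_k\in[0,1]}P(t_1,\dots,t_k\in O),\qquad \kappa=\sup\{k:\delta_k>0\}.$$
Assumptions (2) and (3) of Kraus (2015) hold when $\delta_1>0$ and $\delta_2>0$, respectively. The order is infinite if complete curves have positive probability. It can also be infinite when no curve is complete (Section 5).

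## 3. Estimation of eigenfunctions

### 3.1. A lower bound

Throughout Section 3 we fix an index $j$ such that $\lambda_{j+1}>0$ and
$$g=\min(\lambda_{j-1}-\lambda_j,\lambda_j-\lambda_{j+1})>0,$$
and we write $A=\lambda_j/\lambda_{j+1}$. For the lower bounds we assume that
$$g=\lambda_j-\lambda_{j+1},\tag{1}$$
which is true for convex spectra. The distance between unit vectors is $d(f,f')=\min(\|f-f'\|,\|f+f'\|)$.

Given a summable sequence $\lambda$ as above, let $\mathcal G_j(\lambda)$ be the class of Gaussian processes with continuous covariance whose eigenvalues $\lambda_l'$ satisfy $\sum_l|\lambda_l'-\lambda_l|\le g/(4A)$. The spectrum is thus almost known, while the eigenfunctions are arbitrary. The minimax risk is
$$\mathfrak M_{n,j}=\inf_{\hat\varphi}\ \sup_{\mathcal G_j(\lambda)}\mathsf E\,d(\hat\varphi,\varphi_j)^2,$$
where the estimator may depend on $\lambda$ and on the design.

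THEOREM 1. *Let the design have order $\kappa\ge2$, let (1) hold and put $k=\min(\kappa,j+1)$. There is an absolute constant $c>0$ such that, for all $n$,*
$$\mathfrak M_{n,j}\ge\frac{c}{k^2A^2}\min\Big\{1,\frac{\lambda_{k-1}\lambda_k}{ng^2}\Big\}.$$

The numerator stops decreasing with $j$ once $j+1$ reaches $\kappa$. The proof uses $\kappa+1$ short intervals that are almost never all seen in one curve. The large components are placed on them so that losing an interval masks the small components, much as in additive secret sharing. We then change the covariance between just two of the intervals. Perturbations that are visible only under particular missingness patterns have been used for regression by Wang et al. (2019).

### 3.2. An estimator based on partial covariances

Choose $k\ge2$ and let $m=k-2$. We use $m$ of the $k$ jointly observed points as regressors that absorb the large components. For $B=(b_1,\dots,b_m)\in[0,1]^m$ let $D(B)=\det\rho(B,B)$, with $D(B)=1$ if $m=0$. When $D(B)>0$, the partial covariance kernel is
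$$\rho_B(s,t)=\rho(s,t)-\rho(s,B)\rho(B,B)^{-1}\rho(B,t)=\sigma_B(s)\sigma_B(t)c_B(s,t),$$
where $\sigma_B$ is the residual standard deviation and $c_B$ the partial correlation. Denote its operator by $\mathscr R_B$.

Partialling out $X(B)$ changes the eigenfunctions, but a suitable average over $B$ restores them. Let $e_m$ be the $m$th elementary symmetric polynomial of the eigenvalues. Let $e_m^{(l)}$ and $e_m^{(l,i)}$ be the same polynomial with the indicated eigenvalues omitted.

PROPOSITION 1. *For every $m$ we have $\int D(B)\,dB=m!\,e_m$. If $e_m>0$, then*
$$\mathscr K:=\frac1{m!\,e_m}\int D(B)\mathscr R_B\,dB=\sum_l\omega_l\,\varphi_l\otimes\varphi_l,\qquad\omega_l=\frac{\lambda_le_m^{(l)}}{e_m}.$$

This identity is known. Drawing $B$ with density proportional to $D(B)$ is volume sampling (Deshpande et al., 2006), and the proposition is equivalent to the interpolation error formula of Belhadji et al. (2020, Proposition 2 and Theorem 1). Its value here is that the integrand at $(s,t)$ involves only $k$ points.

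We estimate the three ingredients separately, each from all curves observed at the points it involves.

- If $\nu$ curves are observed at $B$, then $\hat D(B)$ is the determinant of their matrix of centred sums of squares and products at $B$, divided by $(\nu-1)\cdots(\nu-m)$.
- The quantity $\hat\sigma_B^2(s)$ is the residual mean square in the regression, with intercept, of $X(s)$ on $X(B)$.
- The quantity $\hat c_B(s,t)$ is the sample partial correlation of $X(s)$ and $X(t)$ given $X(B)$.

Each is set to zero if it is undefined or rests on fewer than $2k+20$ curves. Let $\hat{\mathscr K}$ have the kernel
$$\int\hat D(B)\,\hat\sigma_B(s)\,\hat\sigma_B(t)\,\hat c_B(s,t)\,dB.\tag{2}$$
Our estimator $\hat\varphi_j^{[k]}$ is the eigenfunction of its $j$th largest eigenvalue, or an arbitrary unit vector if there are fewer than $j$ positive eigenvalues. For $k=2$, formula (2) is the classical available-case estimator that rescales pairwise correlations (Little and Rubin, 2002, Chapter 3).

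THEOREM 2. *Let $X$ be Gaussian, $2\le k\le j+1$ and $\delta_k>0$. There is an absolute constant $C$ such that, for all $n$,*
$$\mathsf E\,d(\hat\varphi_j^{[k]},\varphi_j)^2\le Ck^7A^3\,\frac{\Lambda_{k-1}\Lambda_k}{n\delta_kg^2}.$$

The bound remains unchanged if $\lambda_1,\dots,\lambda_{k-2}$ are made arbitrarily large with $g$ held fixed. Nothing is required of the eigenfunctions beyond the continuity of $\rho$. We have not tried to optimise the power of $k$.

### 3.3. The minimax risk

Within $\mathcal G_j(\lambda)$, the quantities $1/g$, $A$, $\Lambda_{k-1}$ and $\Lambda_k$ are at most twice their values at $\lambda$. Since also $d^2\le2$, Theorems 1 and 2 give the following result.

COROLLARY 1. *Let $\kappa\ge2$ and $k=\min(\kappa,j+1)$. Suppose that (1) holds, $\lambda_j\le L\lambda_{j+1}$ and $\Lambda_k\le L\lambda_k$. Then, with positive constants depending only on $L$,*
$$\frac{c_L}{k^2}\min\Big\{1,\frac{\lambda_{k-1}\lambda_k}{ng^2}\Big\}\le\mathfrak M_{n,j}\le\frac{C_Lk^7}{\delta_k}\min\Big\{1,\frac{\lambda_{k-1}\lambda_k}{ng^2}\Big\}.$$

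Complete curves correspond to $k=j+1$ and $\delta_k=1$. For $j<\kappa$, partial observation therefore costs a factor that is bounded over all these spectra. For $j\ge\kappa$ and large $n$, it costs a factor of order $\lambda_{\kappa-1}\lambda_\kappa/(\lambda_j\lambda_{j+1})$, which can be arbitrarily large.

The coefficient $\delta_k$ may be positive but very small. A smaller $k$ can then be preferable, because it uses more curves although it removes fewer components. The next result shows that the resulting compromise cannot be improved in general.

PROPOSITION 2. *Divide $[0,1]$ into $j+1$ equal closed cells, and let $O$ be the union of an exchangeable random collection of them, with $\delta_2>0$. Suppose that (1) holds and that $\lambda_l/\lambda_{l+1}$ is non-increasing for $1\le l\le j$. Then, for some $c_j>0$ depending only on $j$,*
$$\mathfrak M_{n,j}\ge\frac{c_j}{A^2}\min\Big\{1,\ \min_{2\le k\le j+1}\frac{\lambda_{k-1}\lambda_k}{n\delta_kg^2}\Big\}.$$

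For the pairwise covariance estimator, the standard perturbation inequality (Bosq, 2000, Lemma 4.3) gives a bound of order $\Lambda_1^2/(ng^2)$. The dependence on $\lambda_1^2$ is a real feature of that estimator.

PROPOSITION 3. *Let $O$ equal $[0,1]$ or $[0,2/3]$, each with probability $1/2$. For any $\lambda_1>\lambda_2>\lambda_3>0$ there is a Gaussian process of rank three with these eigenvalues for which the estimator $\hat\varphi_2$ of Kraus (2015) satisfies*
$$\liminf_{n\to\infty}\,n\,\mathsf E\,d(\hat\varphi_2,\varphi_2)^2\ge\frac{\lambda_1^2}{216(\lambda_2-\lambda_3)^2}.$$

As $\lambda_1$ grows with $\lambda_2$ and $\lambda_3$ fixed, this lower bound grows quadratically. The upper bound of Theorem 2 grows linearly for $k=2$ and stays bounded for $k=3$.

## 4. Prediction of principal component scores

Now suppose that $\mu$ and $\mathscr R$ are known, and drop the Gaussian assumption. For $\lambda_j>0$, the score $\beta_j=\langle X-\mu,\varphi_j\rangle$ has linear prediction error
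$$v_j^2(O)=\inf_{a\in L^2(O)}\mathsf E\{(\beta_j-\langle a,X-\mu\rangle)^2\mid O\}.$$
The proportion of its variance explained by the fragment is $r_j^2=1-v_j^2(O)/\lambda_j$. Thus $(1-r_j^2)^{1/2}$ is the population version of the relative error that Kraus (2015, formula (12)) proposes as a measure of reliability.

THEOREM 3. *Fix any design, and let $1\le k\le j$.*

*(a) Every process with $\lambda_j>0$ satisfies $\mathsf E\,r_j^2\ge\delta_k\lambda_j/\lambda_k$.*

*(b) Among Gaussian processes with any prescribed summable spectrum with $\lambda_j>0$,*
$$\inf\mathsf E\,r_j^2\le\delta_k+(k-1)\lambda_j/\lambda_{k-1}.$$

*Consequently, over all processes with $\lambda_j>0$,*
$$\inf\mathsf E\,r_j^2=\delta_j.$$
*If $1\le\kappa<j$, the infimum for a prescribed spectrum lies between $\delta_\kappa\lambda_j/\lambda_\kappa$ and $\kappa\lambda_j/\lambda_\kappa$.*

The guarantee in (a) needs no Picard condition. Nor does that condition exclude the unfavourable processes in (b), because their prediction problem reduces to a finite-dimensional one. Hence, when $\kappa=2$, all assumptions of Kraus (2015, Theorem 1) can hold while the best prediction of the third score explains an arbitrarily small part of its variance.

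## 5. An illustration: curves with a single gap

Identify the endpoints of $[0,1]$ and remove a uniformly placed open arc of independent random length $H$. Suppose that $k$ points cut the circle into arcs of lengths $\ell_1,\dots,\ell_k$. Given $H$, all the points are observed with probability $\sum_i(\ell_i-H)_+$, which is smallest for equal spacing. Therefore
$$\delta_k=\mathsf E(1-kH)_+.$$

For a fixed length $H<1/2$, the order $\kappa$ is the largest integer below $1/H$. For example, $H=1/3$ gives $\delta_2=1/3$ and $\delta_3=0$. For these designs, and all others with $2\le\kappa<\infty$, Corollary 1 determines which components can be estimated consistently.

- If $\lambda_l=l^{-b}$ with $b>1$, then $\mathfrak M_{n,j_n}\to0$ if and only if $j_n=o(n^{1/(2b+2)})$. By comparison, the benchmark risk for complete curves is $j^2/n$ (Hall and Horowitz, 2007; Wahl, 2022).
- If $\lambda_l=3^{-l}$, the decay used in the simulations of Kraus (2015), then $\mathfrak M_{n,j_n}\to0$ if and only if $9^{j_n}=o(n)$.

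Next let $H$ be uniform on $(0,1)$. No curve is complete and on average half of each curve is missing, but $\delta_k=1/(2k)$. For $\lambda_l=3^{-l}$, Theorem 2 with $k=j+1$ gives $\mathfrak M_{n,j}\le Cj^8/n$. Asymptotically this design yields polynomially many components, whereas any fixed gap length, however small, yields only logarithmically many.

The lower bounds are worst-case statements over the eigenfunctions, and particular processes can be easier. In the heart rate data of Kraus (2015), 56% of the curves are complete, so finite order is not a concern there. The choice of estimator may still matter. The reported standard deviations $24.0$, $7.8$ and $3.7$ of the first three scores put $\lambda_1^2$, $\lambda_1\lambda_2$ and $\lambda_2\lambda_3$ in the approximate proportions $400:42:1$. These figures ignore constants, and we have not studied the numerical performance of (2).

## A. Main proofs

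The operator and Hilbert–Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. For a random variable, $|Z|_p=(\mathsf E|Z|^p)^{1/p}$. The letters $c$ and $C$ denote positive absolute constants.

### A.1. Block processes

Take finitely many disjoint closed intervals $I_a$, smooth functions $f_a$ of unit norm supported in $I_a$, and let $V=\operatorname{span}\{f_a\}$. A *block process* is a centred Gaussian process with spectrum $\lambda$, some of whose eigenfunctions form a basis of $V$. The other eigenfunctions are taken from the sine basis of a further disjoint interval, extended by zero. They are continuous and uniformly bounded, so the covariance is continuous.

Put $S=\{a:I_a\cap O\ne\emptyset\}$. For any $q$ and $\eta>0$ we can choose $I_1,\dots,I_q$ so that
$$P(\{1,\dots,q\}\subset S)\le\delta_q+\eta.\tag{3}$$
Indeed, take distinct points that nearly attain $\delta_q$. As $O$ is closed, the event that it meets a shrinking neighbourhood of each point decreases to the event that it contains them all.

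Identify $x\in V$ with its coordinates $x_a=\langle x,f_a\rangle$, and let $\Sigma$ be the matrix of $\mathscr R$ on $V$. For $a\in S$ define
$$Q_a=\min\{x^{\mathsf T}\Sigma^{-1}x:\ x_a=1,\ x_b=0\text{ for }b\in S\setminus\{a\}\}.$$
By the Schur complement formula, $Q_a=(\Sigma_{SS}^{-1})_{aa}$.

LEMMA 1. *Let (1) hold. Consider a block process for which $V$ is spanned by eigenfunctions with indices at most $j+1$, including $j$ and $j+1$. Put*
$$\mathscr H=f_1\otimes f_2+f_2\otimes f_1,\qquad h=|\langle\varphi_j,\mathscr H\varphi_{j+1}\rangle|,\qquad J=\mathsf E(1_{[1,2\in S]}Q_1Q_2).$$
*Then $\mathfrak M_{n,j}\ge ch^2\min\{A^{-2},(nJg^2)^{-1}\}$.*

*Proof.* Let $\varepsilon=\min\{g/(8A),(8nJ)^{-1/2}\}$ and $\mathscr R'=\mathscr R+\varepsilon\mathscr H$. Since $\varepsilon\le\lambda_{j+1}/8$, this is a covariance operator. The perturbation has trace norm $2\varepsilon$, so Lidskii's inequality gives $\sum_l|\lambda_l'-\lambda_l|\le g/(4A)$. Both centred Gaussian processes therefore belong to $\mathcal G_j(\lambda)$.

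An observed fragment is a function of $O$, the coordinates $\langle X,f_a\rangle$ for $a\in S$, and the part of $X$ orthogonal to $V$. The last is independent of the rest and has the same law under both hypotheses. Given $O$, the laws of the coordinates also agree unless $1,2\in S$.

Suppose that $1,2\in S$. Let $\Omega=\Sigma_{SS}^{-1}$, and let $x_i$ be the eigenvalues of $\varepsilon\Omega^{1/2}\mathscr H_{SS}\Omega^{1/2}$, so that $|x_i|\le1/8$. The conditional Kullback–Leibler divergence is
$$\tfrac12\sum_i\{x_i-\log(1+x_i)\}\le\tfrac12\sum_ix_i^2=\varepsilon^2(\Omega_{11}\Omega_{22}+\Omega_{12}^2)\le2\varepsilon^2Q_1Q_2.$$
The divergence for the whole sample is thus at most $2n\varepsilon^2J\le1/4$. By Pinsker's inequality, the total variation distance is below $1/2$.

Let $\psi$ be the $j$th eigenfunction of $\mathscr R'$, with its sign chosen so that $d_0=d(\psi,\varphi_j)=\|\psi-\varphi_j\|$. The eigenvalue equation gives
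$$(\lambda_j'-\lambda_{j+1})\langle\psi,\varphi_{j+1}\rangle=\varepsilon\langle\psi,\mathscr H\varphi_{j+1}\rangle.$$
In absolute value, the left side is at most $(g+\varepsilon)d_0$ and the right side is at least $\varepsilon(h-d_0)$. Hence $d_0\ge\varepsilon h/(2g)$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) yields $\mathfrak M_{n,j}\ge d_0^2/16$, which proves the lemma. ∎

### A.2. Proof of Theorem 1

If $k=j+1$, take $\varphi_j=f_1$ and $\varphi_{j+1}=f_2$. Then $h=1$ and $J\le1/(\lambda_j\lambda_{j+1})$, and Lemma 1 applies.

Otherwise $k=\kappa\le j$ and $\delta_{k+1}=0$. By (3), choose $I_1,\dots,I_{k+1}$ so that
$$P(\{1,\dots,k+1\}\subset S)\le\frac{\lambda_{j+1}^2}{\lambda_{k-1}\lambda_k}.\tag{4}$$
Let $\bar f=k^{-1/2}(f_1+f_3+\dots+f_{k+1})$, where the sum omits only $f_2$. Let $\varphi_1,\dots,\varphi_{k-1}$ be an orthonormal basis of the orthogonal complement of $\bar f$ in $\operatorname{span}(f_1,f_3,\dots,f_{k+1})$.

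If $k=j$, put $\varphi_j=f_2$ and $\varphi_{j+1}=\bar f$. If $k<j$, add an interval $I_0$ and put
$$\varphi_k=\frac{\bar f+f_2}{\sqrt2},\qquad\varphi_j=\frac{\bar f-f_2}2+\frac{f_0}{\sqrt2},\qquad\varphi_{j+1}=\frac{\bar f-f_2}2-\frac{f_0}{\sqrt2}.$$
In both cases we have an orthonormal basis of $V$, and $h\ge1/(2\sqrt k)$.

Suppose that $1,2\in S$ and that some $a\in\{3,\dots,k+1\}$ is not in $S$. The vector $f_1-f_a$ is admissible for $Q_1$ and lies in $\operatorname{span}(\varphi_1,\dots,\varphi_{k-1})$. Thus $Q_1\le2/\lambda_{k-1}$. For $Q_2$, use $f_2$ if $k=j$ and $f_2+\sqrt k f_a$ if $k<j$. The latter is orthogonal to $\bar f-f_2$ and $f_0$, so in either case the vector lies in $\operatorname{span}(\varphi_1,\dots,\varphi_k)$. Thus $Q_2\le(k+1)/\lambda_k$.

On the event in (4) we have $Q_1Q_2\le\lambda_{j+1}^{-2}$. Altogether $J\le(2k+3)/(\lambda_{k-1}\lambda_k)$, and Lemma 1 gives the result. ∎

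### A.3. Proof of Proposition 1

For a finite index set $I$ write $\lambda_I=\prod_{l\in I}\lambda_l$. For a tuple $T$ of $|I|$ points write $\Phi_I(T)=\det\{\varphi_l(t)\}_{l\in I,t\in T}$. Mercer's theorem and the Cauchy–Binet formula give
$$\det\rho(T,T')=\sum_{|I|=|T|}\lambda_I\Phi_I(T)\Phi_I(T').$$
The series converges uniformly when $I$ is restricted to increasing initial segments of the indices.

By orthonormality, $\int\Phi_I\Phi_{I'}=|I|!\,1_{[I=I']}$ for sets of equal size. This proves the first assertion. Next, $D(B)\rho_B(s,t)=\det\rho\{(s,B),(t,B)\}$, and this determinant vanishes when $D(B)=0$. Expanding $\Phi_I(s,B)$ and $\Phi_I(t,B)$ along the first point shows that its integral over $B$ is
$$m!\sum_{|I|=m+1}\lambda_I\sum_{l\in I}\varphi_l(s)\varphi_l(t)=m!\sum_l\lambda_le_m^{(l)}\varphi_l(s)\varphi_l(t).\qquad∎$$

### A.4. Proof of Theorem 2

Put $N=n\delta_k$ and $\theta=\lambda_j$. Since $k\le j+1$, we have $g\le\theta\le\min(\Lambda_{k-1},A\Lambda_k)$. As $d^2\le2$, the assertion is trivial unless
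$$N\ge4k+40\quad\text{and}\quad\Lambda_{k-1}\le N\Lambda_k,\tag{5}$$
which we now assume.

*Step 1: the gaps of $\mathscr K$.* We have $\omega_l\le\lambda_l$ and
$$\omega_l-\omega_i=(\lambda_l-\lambda_i)e_m^{(l,i)}/e_m.$$
In particular, $\omega_l$ is non-increasing.

Consider deleting from a list of eigenvalues an element $x$ such that at least $m$ of the remaining elements are at least $x$. Every $(m-1)$-subset of the remaining list can be extended by one of these elements, and every $m$-subset arises at most $m$ times. Hence $x\,e_{m-1}\le m\,e_m$ for the remaining list, and the deletion reduces $e_m$ by a factor of at most $m+1$. Since $m\le j-1$, we may delete $\lambda_{j+1}$ and then $\lambda_j$ to obtain $e_m^{(j,j+1)}\ge e_m/k^2$.

For $j\ge2$ we also have $e_m^{(j-1,j)}\ge(\lambda_{j+1}/\lambda_{j-1})e_m^{(j,j+1)}$, and
$$(\lambda_{j-1}-\lambda_j)\frac{\lambda_{j+1}}{\lambda_{j-1}}\ge\frac{g\lambda_{j+1}}{\lambda_j+g}\ge\frac g{2A}.$$
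Therefore $\omega_j$ is separated from the rest of the spectrum of $\mathscr K$ by at least
$$\gamma=g/(2Ak^2).$$

*Step 2: errors of the ingredients.* If $D(B)=0$ or $\sigma_B(s)=0$, the corresponding estimate vanishes almost surely. By Fubini's theorem such arguments can be ignored. For the others put $u=\hat D(B)/D(B)$ and $w(s)=\hat\sigma_B(s)/\sigma_B(s)$. We claim that, uniformly in $B$, $s$ and $t$,
$$\begin{gathered}|u-1|_2\le C(k/N)^{1/2},\qquad|u|_8\le C,\qquad|w(s)-1|_8\le CN^{-1/2},\\ |\hat c_B-c_B|_8\le C\{N^{-1/2}(1-c_B^2)^{1/2}+N^{-1}\}.\end{gathered}\tag{6}$$

Condition on the observation sets, and suppose that the estimate in question uses $\nu\ge2k+20$ curves. Put $f=\nu-m-1$, so that $f\ge\max(\nu/2,23)$. Normal sampling theory (Muirhead, 1982, Chapters 3 and 5) gives three facts:

- $u$ is distributed as a product of independent variables $\chi^2_{\nu-i}/(\nu-i)$, $i=1,\dots,m$;
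- $w(s)^2$ is distributed as $\chi_f^2/f$;
- $\hat c_B$ is distributed as the cosine of the angle between $Z$ and $c_BZ+\tau Z'$, where $\tau=(1-c_B^2)^{1/2}$ and $Z,Z'$ are independent standard normal vectors in $\mathbb R^f$.

For integers $p\ge1$ we have $\mathsf E(\chi_f^2/f)^p\le\exp\{p(p-1)/f\}$. Since $u$ has conditional mean 1, this gives $|u-1|_2\le C(k/\nu)^{1/2}$ and $|u|_8\le C$ conditionally. Also $|w-1|_8\le|w^2-1|_8\le C\nu^{-1/2}$.

Splitting $Z'$ into its components along and orthogonal to $Z$ shows that the cosine is the first coordinate of the unit vector in the direction of
$$(c_B,\tau)+\tau\,(\zeta,\ \chi_{f-1}-\chi_f)/\chi_f,$$
where $\zeta$ is standard normal. It therefore differs from $c_B$ by at most $2\tau(|\zeta|+|\chi_{f-1}-\chi_f|)/\chi_f$. The factor in parentheses has bounded sixteenth moment, and $|1/\chi_f|_{16}\le Cf^{-1/2}$. Thus $|\hat c_B-c_B|_8\le C\tau\nu^{-1/2}$ conditionally.

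Each count $\nu$ is binomial with mean at least $N$, so $P(\nu<N/2)\le e^{-N/8}$. On this event the conditional eighth moments of all three errors are bounded, whether or not the estimate is set to zero. The event therefore adds at most $Ce^{-N/64}\le C/N$ to each norm. On its complement, $\nu\ge2k+20$ by (5). This proves (6).

*Step 3: a weighted error bound.* Let
$$\tilde{\mathscr K}=\frac{\hat{\mathscr K}}{m!\,e_m},\qquad\mathscr W=\theta^{1/2}(\mathscr K+\theta\mathscr I)^{-1/2},\qquad\mathscr E=\mathscr W(\tilde{\mathscr K}-\mathscr K)\mathscr W.$$
The operator $\mathscr W$ has norm at most 1 and a bounded inverse. Write $\mathsf E_B$ for averaging with the density $D(B)/(m!\,e_m)$. The kernel of $\tilde{\mathscr K}-\mathscr K$ is $\mathsf E_B(T_1+\dots+T_5)$, where
$$\begin{gathered}T_1=(u-1)\rho_B,\qquad T_2=u\{w(s)-1\}\rho_B,\qquad T_3=u\{w(t)-1\}\rho_B,\\ T_4=u\{w(s)-1\}\{w(t)-1\}\rho_B,\qquad T_5=u\,w(s)w(t)\,\sigma_B(s)\sigma_B(t)\,(\hat c_B-c_B).\end{gathered}$$
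Define
$$x_B=\operatorname{trace}\mathscr R_B,\qquad y_B=\operatorname{trace}(\mathscr W\mathscr R_B\mathscr W),\qquad z_B=\iint\sigma_B^2(s)\sigma_B^2(t)\{1-c_B^2(s,t)\}\,ds\,dt,$$
and, for fixed $B$, let $[T]=(\mathsf E\|\mathscr WT\mathscr W\|_2^2)^{1/2}$. The following bounds use only (6) and Hölder's inequality, so the dependence between the estimates is immaterial.

Since $\|\mathscr W\mathscr R_B\mathscr W\|_2\le y_B\le x_B$, we have $[T_1]^2\le Ckx_By_B/N$. Next,
$$[T_3]^2=[T_2]^2\le\int\mathsf E[u^2\{w(s)-1\}^2]\,\|\mathscr W\rho_B(s,\cdot)\|^2ds\le\frac CN\|\mathscr R_B\mathscr W\|_2^2\le\frac{Cx_By_B}N.$$
For the last two terms we drop both factors $\mathscr W$ and obtain
$$[T_4]\le Cx_B/N,\qquad[T_5]\le C(z_B/N)^{1/2}+Cx_B/N.$$

To average these bounds, note that $D(B)x_B=\int D(B,s)\,ds$ and $D(B)z_B=\iint D(B,s,t)\,ds\,dt$. Also $e_{r+1}\le e_r\Lambda_{r+1}$, because the largest index in a set of size $r+1$ is at least $r+1$. Proposition 1 now gives
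$$\mathsf E_Bx_B=(m+1)\frac{e_{m+1}}{e_m}\le k\Lambda_{k-1},\qquad\mathsf E_Bz_B=(m+1)(m+2)\frac{e_{m+2}}{e_m}\le k^2\Lambda_{k-1}\Lambda_k,$$
$$\mathsf E_By_B=\sum_l\frac{\theta\omega_l}{\theta+\omega_l}\le(k-1)\theta+\Lambda_k\le kA\Lambda_k.$$
By the Minkowski and Cauchy–Schwarz inequalities, followed by (5),
$$\mathsf E\|\mathscr E\|_2^2\le C\Big(\frac{k^3A\Lambda_{k-1}\Lambda_k}N+\frac{k^2\Lambda_{k-1}^2}{N^2}\Big)\le\frac{Ck^3A\Lambda_{k-1}\Lambda_k}N.\tag{7}$$
These bounds also show that (2) almost surely defines a Hilbert–Schmidt operator.

*Step 4: perturbation.* We show that
$$d(\hat\varphi_j^{[k]},\varphi_j)\le24\sqrt2\,\|\mathscr E\|_2/\gamma.\tag{8}$$
This is a relative perturbation bound in the spirit of Jirak and Wahl (2023). We may suppose that $\|\mathscr E\|_2<\gamma/24$. Since $\gamma\le\theta$, the operator
$$\tilde{\mathscr K}+\theta\mathscr I=\theta\mathscr W^{-1}(\mathscr I+\mathscr E/\theta)\mathscr W^{-1}$$
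is then positive and invertible. For the function $F(x)=x/(x+\theta)$, which increases on $(-\theta,\infty)$, we have
$$F(\mathscr K)=\mathscr I-\mathscr W^2,\qquad F(\tilde{\mathscr K})=\mathscr I-\mathscr W(\mathscr I+\mathscr E/\theta)^{-1}\mathscr W.$$
Hence $\eta=\|F(\tilde{\mathscr K})-F(\mathscr K)\|_\infty\le2\|\mathscr E\|_2/\theta$.

Step 1 and $\omega_j\le\theta$ show that $F(\omega_j)$ is separated from the rest of the spectrum of $F(\mathscr K)$ by at least $\Gamma=\gamma/(6\theta)>2\eta$. By Weyl's inequality, the $j$th largest eigenvalue of $F(\tilde{\mathscr K})$ is positive and within $\eta$ of $F(\omega_j)$. Its eigenfunction is $\hat\varphi_j^{[k]}$, so
$$\|\{F(\mathscr K)-F(\omega_j)\mathscr I\}\hat\varphi_j^{[k]}\|\le2\eta.$$
The component of $\hat\varphi_j^{[k]}$ orthogonal to $\varphi_j$ therefore has norm at most $2\eta/\Gamma$. The distance $d$ is at most $\sqrt2$ times this norm, which proves (8). The theorem follows from (7), (8) and the value of $\gamma$. ∎

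### A.5. Proof of Proposition 2

Place $I_a$ in the interior of the $a$th cell. Obtain $\varphi_1,\varphi_3,\dots$ by Gram–Schmidt orthonormalisation of the vectors $\sum_{a\text{ odd}}a^pf_a$, $p=0,1,\dots$, until they span the $f_a$ with odd $a$. Obtain $\varphi_2,\varphi_4,\dots$ in the same way from the even indices. This defines $\varphi_1,\dots,\varphi_{j+1}$.

The last vectors of the two groups are $\varphi_j$ and $\varphi_{j+1}$. Within its group, each has coordinates proportional to the weights of a divided difference, none of which is zero. Hence $h$ is a positive number depending only on $j$.

Suppose that $S$ contains 1 and 2, and has $r$ odd and $r'$ even elements. Polynomial interpolation gives a vector admissible for $Q_1$ in $\operatorname{span}(\varphi_1,\varphi_3,\dots,\varphi_{2r-1})$, and one for $Q_2$ in $\operatorname{span}(\varphi_2,\varphi_4,\dots,\varphi_{2r'})$. Their norms are bounded in terms of $j$. Since $(2r-1)+2r'=2|S|-1$, log-convexity of $\lambda_1,\dots,\lambda_{j+1}$ gives
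$$Q_1Q_2\le\frac{C_j}{\lambda_{2r-1}\lambda_{2r'}}\le\frac{C_j}{\lambda_{|S|-1}\lambda_{|S|}}.$$
By exchangeability, $\delta_k$ is the probability that $k$ given cells are all observed, so $P(|S|=k)\le\binom{j+1}k\delta_k$. Thus
$$J\le C_j'\max_{2\le k\le j+1}\frac{\delta_k}{\lambda_{k-1}\lambda_k},$$
and Lemma 1 completes the proof. ∎

### A.6. Proof of Proposition 3

Place $I_1,I_2,I_3$ in the interiors of the three thirds of $[0,1]$. In the basis $f_1,f_2,f_3$ take
$$\varphi_1=(1,1,1)/\sqrt3,\qquad\varphi_2=(1,0,-1)/\sqrt2,\qquad\varphi_3=(1,-2,1)/\sqrt6.$$
The pairwise estimator reduces to the pairwise covariance matrix of the coordinates $\xi_a=\langle X,f_a\rangle$. Its $(a,b)$ entry has influence function $1_{[a,b\in S]}(\xi_a\xi_b-\Sigma_{ab})/P(a,b\in S)$.

Align the sign of $\hat\varphi_2$ with $\varphi_2$. By the delta method, $n^{1/2}(\lambda_2-\lambda_3)\langle\hat\varphi_2,\varphi_3\rangle$ is asymptotically centred normal. On an incomplete curve its influence function is $Y_2Y_3-\mathsf E(Y_2Y_3)$, where $Y_l=\int_0^{2/3}X\varphi_l$. The limiting variance is therefore at least
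$$\tfrac12\operatorname{var}(Y_2Y_3)\ge\tfrac12\operatorname{var}(Y_2)\operatorname{var}(Y_3)\ge\frac12\cdot\frac{\lambda_1}6\cdot\frac{\lambda_1}{18}.$$
Since $d(\hat\varphi_2,\varphi_2)\ge|\langle\hat\varphi_2,\varphi_3\rangle|$, Fatou's lemma gives the result. ∎

### A.7. Proof of Theorem 3

Optimising over the scale of $a$ gives, with $0/0=0$,
$$r_j^2=\sup_{a\in L^2(O)}\frac{\lambda_j\langle a,\varphi_j\rangle^2}{\langle a,\mathscr Ra\rangle}.\tag{9}$$

For (a), let $\psi\in L^2(O)$ be the residual of $\varphi_j1_O$ after projection on $\varphi_11_O,\dots,\varphi_{k-1}1_O$. Then $\langle\psi,\varphi_j\rangle=\|\psi\|^2$. Moreover $\psi$ is orthogonal to $\varphi_1,\dots,\varphi_{k-1}$, so $\langle\psi,\mathscr R\psi\rangle\le\lambda_k\|\psi\|^2$. By (9),
$$r_j^2\ge\|\psi\|^2\lambda_j/\lambda_k.$$

Let $I=\{1,\dots,k-1,j\}$. The Gram determinant of the functions $\varphi_l1_O$, $l\in I$, equals $\|\psi\|^2$ times that of the first $k-1$ of them, and the latter is at most 1. The integral form of the Cauchy–Binet formula therefore gives
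$$\|\psi\|^2\ge\frac1{k!}\int_{O^k}\Phi_I(T)^2\,dT.$$
The function $\Phi_I^2/k!$ is a probability density on $[0,1]^k$, namely that of a determinantal point process (Macchi, 1975). Taking expectations over $O$ yields $\mathsf E\|\psi\|^2\ge\delta_k$, which proves (a).

For (b), choose $I_1,\dots,I_k$ as in (3). Take the block process with $\varphi_j=k^{-1/2}(f_1+\dots+f_k)$, and with $\varphi_1,\dots,\varphi_{k-1}$ completing an orthonormal basis of $V$.

If $O$ misses some $I_b$, then $x=\varphi_j-\sqrt kf_b$ coincides with $\varphi_j$ on $O$. It lies in $\operatorname{span}(\varphi_1,\dots,\varphi_{k-1})$ and has $\|x\|^2=k-1$. Hence, for $a\in L^2(O)$,
$$\langle a,\varphi_j\rangle^2=\langle a,x\rangle^2\le(k-1)\langle a,\mathscr Ra\rangle/\lambda_{k-1}.$$
By (9), $r_j^2\le(k-1)\lambda_j/\lambda_{k-1}$ on this event. The complementary event has probability at most $\delta_k+\eta$, and $r_j^2\le1$ always. Letting $\eta\to0$ proves (b).

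The identity follows by taking $k=j$ in both parts and letting $\lambda_j/\lambda_{j-1}\to0$. The last assertion follows from (a) with $k=\kappa$ and (b) with $k=\kappa+1$. ∎
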